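# Monte Carlo Optimistic Policy Iteration with Stale Policies: A Logarithmic Threshold for the Lag

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo optimistic policy iteration (MC-O-PI) converges to optimality when the actions of each state are updated equally often. Existing proofs assume that each episode follows the policy that is greedy when its return is used. This fails as soon as simulation and learning overlap in time. This paper determines how old the policy may be. For every finite MDP and all fixed positive state frequencies, there is a $c>0$ such that lags of at most $c\log k$ at iteration $k$, however they are chosen, preserve almost sure convergence. Conversely, there are a four-state MDP and a constant $C$ for which steady lags of $C\log k$ lead to a suboptimal limit with positive probability. This happens from every initial estimate, even with uniform starts over all state-action pairs. The limit is an equilibrium of the convexified dynamics that the algorithm avoids when there is no lag. Below the threshold, convergence depends on the sampling noise: in the same MDP, a large constant lag can trap the noise-free dynamics forever.

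**Keywords:** reinforcement learning, optimistic policy iteration, Monte Carlo control, policy lag, discontinuous stochastic approximation

## 1 Introduction

Optimistic policy iteration revises its policy while the value estimates are still moving. In parallel implementations, it also does so while episodes are still being simulated. A return that reaches the learner was therefore generated by a policy that was greedy some iterations earlier. This *policy lag* grows with the number of actors and is a familiar concern in distributed reinforcement learning (Espeholt et al., 2018).

The convergence theory of MC-O-PI assumes zero lag. Tsitsiklis (2002) proved convergence under uniform updates, and Chen (2018) and Liu (2021) extended this to episodic problems. Oliviers and Vinnicombe (2026a) showed that uniformity over the actions of each state is enough. The known counterexamples rely on unequal update frequencies (Bertsekas and Tsitsiklis, 1996, Example 5.12; Oliviers and Vinnicombe, 2026b; Chen, 2026) or, for bootstrapped variants, on an adversarial order of updates (Williams and Baird, 1993). Elsewhere in stochastic approximation, delays are benign. $Q$-learning tolerates any delays $d_k$ with $k-d_k\to\infty$ (Tsitsiklis, 1994). For Lipschitz dynamics, delays that span a vanishing amount of learning rate leave the limiting differential equation unchanged (Borkar, 1998). With learning rates $\alpha_k$, one might thus expect every lag $d_k=o(1/\alpha_k)$ to be harmless.

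Two features of the analysis of Oliviers and Vinnicombe (2026a) give reason to doubt this. They point out that the convexified mean field can have suboptimal equilibria, which they regard as artefacts of the continuous-time approximation. They also move the iterates away from policy boundaries by a run of favourable samples, whose probability decays exponentially with its length. A lag could make those equilibria attracting, and it lengthens the run that is needed. How much lag does MC-O-PI tolerate?

This paper shows that the critical order is $\log k$. Theorem 8 proves convergence for arbitrary history-dependent lags below $c\log k$. Theorem 12 gives an MDP in which every steady lag between $C\log k$ and $o(1/\alpha_k)$ leads to a suboptimal limit with positive probability, although all pairs are updated at the same frequency. Thus lags of order $o(\log k)$ are safe in every MDP, and $o$ cannot be replaced by $O$.

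The convergence proof cannot rest on the delayed mean field, because that system already fails for constant lags. Instead, we adapt the seed and growth events of Oliviers and Vinnicombe (2026a) to show that the value of the greedy policy rarely changes. The lag then affects few updates, and an averaging argument gives convergence. For the counterexample, we construct an explicit oscillation in three states and stabilise it with a fourth. Its stochastic analysis combines a contracting return map with a martingale bound, as Chen (2026) does for an undelayed cycle. Here, however, the cycle shrinks with the learning rate, which is what produces the logarithm. All calculations can be checked by hand.

Section 2 defines the algorithm, Section 3 proves the two theorems, and Section 4 discusses synchronised batches and the scope of the results. Inequalities between vectors are componentwise, and $\|\cdot\|$ is the maximum norm.

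## 2 Preliminaries

### 2.1 Finite Markov decision processes

Let $\mathcal S$ be a finite set of non-terminal states, with finite action sets $\mathcal A(s)$ and bounded, possibly random, rewards. Either the discount factor satisfies $\gamma<1$, or $\gamma=1$ and every stationary policy terminates almost surely. Let $\mathcal P$ be the set of deterministic policies. For $\pi\in\mathcal P$, write $v_\pi$ and $q_\pi$ for its values, $P_\pi$ for its transition matrix on $\mathcal S$, and $T_\pi$ for its Bellman operator. The optimal action values are $q_*$. The variance of the return is bounded by a constant $c_v$, uniformly over policies and initial pairs.

For every vector $v$,
$$
v_\pi-v=(I-\gamma P_\pi)^{-1}(T_\pi v-v), \tag{1}
$$
and the inverse is nonnegative with positive diagonal. Call two policies *equivalent* if they have the same state values, and hence the same action values. Define the bad pairs of $\pi$ by
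$$
\mathcal B_\pi:=\{(s,a):q_\pi(s,a)<v_\pi(s)\}.
$$
Let $\Delta$ be the smallest positive value of $|q_\pi(s,a)-v_\pi(s)|$ over all $\pi,s,a$. We assume that there is one, since otherwise every policy is optimal. We also put $B:=1+\max_\pi\|q_\pi\|$.

Identity (1) has three standard consequences.

- **(P1)** If $\pi'$ uses no pair of $\mathcal B_\pi$, then $v_{\pi'}\ge v_\pi$.
- **(P2)** A policy that is greedy for its own action values is optimal.
- **(P3)** Suppose that $\pi^a$ and $\pi^b$ differ only in a state $s$, where they take actions $a$ and $b$. Either they are equivalent, or one is better. If $\pi^a$ is better, then $q_\pi(s,a)-q_\pi(s,b)\ge\Delta$ for both $\pi=\pi^a$ and $\pi=\pi^b$.

### 2.2 Monte Carlo optimistic policy iteration with lag

At iteration $k\ge1$, the learner holds an estimate $q_k$ and selects a greedy policy $\pi_k$. Ties are broken either at random, with every greedy policy having conditional probability at least $\beta>0$, or by a fixed ordering of the actions, in which case we set $\beta=1$.

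A *lag* $d_k\in\{0,\dots,k-1\}$ is then chosen. It may depend on the whole past. The *acting policy* is
$$
\hat\pi_k:=\pi_{k-d_k}.
$$
An initial pair $(s_k,a_k)$ is drawn, and a fresh episode that starts there and then follows $\hat\pi_k$ yields a return $G_k$. Only the initial pair is updated:
$$
q_{k+1}(s_k,a_k)=(1-\alpha_k)q_k(s_k,a_k)+\alpha_kG_k. \tag{2}
$$
For example, actors that deliver their returns in turn, and collect the current policy on each delivery, produce a constant lag. Let $\mathcal F_k$ contain all the information available just before $(s_k,a_k)$ is drawn.

**Assumption 1 (Standing assumptions).**

1. The learning rates $\alpha_k\in(0,1]$ are deterministic, and $k^\omega\alpha_k$ has a positive finite limit for some $\omega\in(1/2,1]$.
2. Given $\mathcal F_k$, each pair $(s,a)$ is drawn with a probability $\mu_k(s)\ge\mu_{\min}>0$ that does not depend on $a$.

We say that the *frequencies are fixed* if $\mu_k$ equals a deterministic $\mu$ for all $k$. Separating (2) into its conditional mean and a noise term gives
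$$
q_{k+1}=q_k+\alpha_k\big(\mu_k(q_{\hat\pi_k}-q_k)+w_k\big). \tag{3}
$$
Here $\mathbb E[w_k\mid\mathcal F_k]=0$ and $\mathbb E[w_k^2\mid\mathcal F_k]\le c_w(1+\|q_k\|^2)$ for some constant $c_w$. The *mean-field recursion* is (3) with $w_k=0$.

### 2.3 Basic properties

Define the running average of the targets by $\tilde q_1=q_{\hat\pi_1}$ and
$$
\tilde q_{k+1}=\tilde q_k+\alpha_k\mu_k(q_{\hat\pi_k}-\tilde q_k).
$$
The next lemma is standard and is proved in the Appendix.

**Lemma 2.** *For any lags, almost surely, $q_k-\tilde q_k\to0$ and $\|q_k\|\le B$ for all large $k$. Moreover, $\sum_k\alpha_kw_k(s,b_k)$ converges almost surely for every state $s$ and every sequence of $\mathcal F_k$-measurable actions $b_k$.*

**Definition 3.** A *transition* occurs at time $k$ if $\pi_k$ is not equivalent to $\pi_{k-1}$.

## 3 Results

Without lag, the mean-field recursion can only improve the greedy policy (Oliviers and Vinnicombe, 2026a). With lag, an action can become greedy on the evidence of a policy that has already been abandoned, so transitions can make the policy worse. We first show that noise overcomes this effect when lags are short, and then that the effect can persist when they are longer.

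### 3.1 Lags below $c\log k$ preserve convergence

#### 3.1.1 Upper bound on the number of transitions

For an integer $K$, let
$$
\tau_K:=\min\big\{2K,\ \inf\{k\ge K:\|q_k\|>B\}\big\},
$$
and let $N_K$ be the number of transitions in $(K,\tau_K]$.

**Proposition 4.** *There is a constant $C_0$, depending only on the MDP, $\mu_{\min}$ and $\beta$, such that the following holds for all large $K$. If $d_k\le D$ for $K\le k\le3K$, where $D$ is an integer with $1\le D\le\sqrt K$, then*
$$
\mathbb E N_K\le e^{C_0D}.
$$

Put $\underline\alpha:=\min_{K\le k\le3K}\alpha_k$. For large $K$, we have $\alpha_k\le4\underline\alpha$ on this range. The proof uses two kinds of one-step events, called *moves*.

An *idle move at $(s,b)$* draws the pair $(s,b)$ and observes $G_k\le q_{\hat\pi_k}(s,b)+\Delta/8$.

A *widening move for $a$ over $b$* in state $s$ is available when $q_{\hat\pi_k}(s,a)-q_{\hat\pi_k}(s,b)\ge\Delta$. It is defined by cases.

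- If $q_{\hat\pi_k}(s,a)-q_k(s,a)\ge\Delta/4$, it draws $(s,a)$ and observes $G_k\ge q_{\hat\pi_k}(s,a)-\Delta/8$. This raises $q_k(s,a)$ by at least $\alpha_k\Delta/8$.
- Otherwise, it is an idle move at $(s,b)$. In this case $G_k\le q_k(s,a)-5\Delta/8$.

In both cases $q_k(s,a)$ does not decrease, and the gap $x_k=q_k(s,a)-q_k(s,b)$ satisfies
$$
x_{k+1}\ge\min\{x_k+\alpha_k\Delta/8,\ \Delta/2\}. \tag{4}
$$

Under random tie-breaking, each move in a sequence starting at time $t$ also requires $\pi_{k+1}$ to follow a fixed ordering in which the actions of $\pi_t$ come first. We may therefore treat ties as ordered throughout the sequence. In particular, if the greedy policy takes $a$ in $s$, a widening move for $a$ leaves that policy unchanged. By Cantelli's inequality, each available move has conditional probability at least
$$
p:=\beta\mu_{\min}\frac{\Delta^2}{\Delta^2+64c_v}.
$$

**Seed event clears the stale policies.** Before margins can be built, the policies that may still act must be made equivalent. The difficulty is to do this without ending at a worse policy, although the first $D$ acting policies are arbitrary.

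**Lemma 5 (Seed event).** *For every $M>0$ there is a constant $C_1$ with the following property for all large $K$. Let $t\in[K,\tau_K)$ be a stopping time. There is an adaptively chosen sequence of at most $C_1D$ moves, starting at $t$, such that if they all occur, then at their completion time $t'$ the policy $\pi:=\pi_{t'}$ satisfies:*

1. *$v_\pi\ge v_{\pi_t}$;*
2. *$\pi_{t'-D},\dots,\pi_{t'}$ are all equivalent;*
3. *$q_{t'}(s,\pi(s))-q_{t'}(s,a)\ge M\underline\alpha$ for every $(s,a)\in\mathcal B_\pi$.*

*Proof.* Choose a state $s_0$ with at least two actions. Let $a=\pi_t(s_0)$ and choose $b\ne a$. Write $\pi^a=\pi_t$, and let $\pi^b$ be the same policy with action $b$ in $s_0$.

First make $D$ idle moves at $(s_0,b)$. Only this entry changes, so every greedy policy during these moves is $\pi^a$ or $\pi^b$. The observed returns are at most $B+\Delta/8\le2B$, and $q_t(s_0,a)\ge-B$. The gap of $a$ over $b$ therefore satisfies $x_{k+1}\ge(1-\alpha_k)x_k-3B\alpha_k$, which gives
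$$
x_{t+D}\ge-12BD\underline\alpha.
$$
From time $t+D$ onwards, the acting policy belongs to $\{\pi^a,\pi^b\}$ for as long as the greedy policy does. By (P3), there are three cases.

- *The two policies are equivalent.* Properties 1 and 2 already hold.
- *Policy $\pi^a$ is better.* Make $\lceil96BD/\Delta\rceil+1+D$ widening moves for $a$ over $b$. They never lower the estimate of $a$ and change no third action. Hence the greedy policy stays in $\{\pi^a,\pi^b\}$, and the moves remain available by (P3). By (4), the gap is positive at the last $D+1$ times, so $\pi^a$ is selected at all of them.
- *Policy $\pi^b$ is better.* Continue the idle moves until $\pi^b$ is selected, making at most $D$ more. If it is never selected, then $\pi^a$ has been selected at $D+1$ consecutive times. Otherwise, as soon as $\pi^b$ is selected, make $D$ widening moves for $b$ over $a$. They are available by (P3) and keep $\pi^b$ selected.

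In each case properties 1 and 2 now hold. Let $\pi$ be the current greedy policy. For each $(s,a')\in\mathcal B_\pi$ in turn, make $\lceil8M/\Delta\rceil$ widening moves for $\pi(s)$ over $a'$. These keep $\pi$ selected, so all acting policies are equivalent to $\pi$ and the moves are available. By (4), the gap reaches $\min\{M\underline\alpha,\Delta/2\}$, which equals $M\underline\alpha$ for large $K$. Moves for the other pairs do not reduce it. The total number of moves is at most a constant times $D$, so they finish before time $3K$. ∎

**Growth event protects the margins.** Once the stale policies are equivalent, the lag has no effect on the drift until the next transition. The following is a form of the growth and lock-in estimates of Oliviers and Vinnicombe (2026a).

**Lemma 6 (Growth event).** *There is a constant $M$ with the following property for all large $K$. Suppose that properties 2 and 3 hold at a stopping time $t'\in[K,\tau_K)$. Let $t''$ be the first transition after $t'$, or $\tau_K$ if that is earlier. With conditional probability at least $1/2$, the policy $\pi_{t''}$ uses no pair of $\mathcal B_\pi$.*

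*Proof.* Fix $(s,a)\in\mathcal B_\pi$ and put $x_k=q_k(s,\pi(s))-q_k(s,a)$. For $t'\le k<t''$, the acting policy is equivalent to $\pi$. Thus
$$
x_{k+1}=x_k+\alpha_k\mu_k(s)(g-x_k)+\alpha_k\xi_k,
$$
where $g=v_\pi(s)-q_\pi(s,a)\ge\Delta$. The $\xi_k$ are martingale differences with conditional variance at most $c_\xi:=4c_w(1+B^2)$. Let $Z_n$ be the sum of $\alpha_k\xi_k$ over $t'\le k<\min\{t'+n,t''\}$, and put $\nu=\mu_{\min}\Delta/2$.

Suppose that $x_{t'+n}\le0$ with $t'+n\le t''$. If the gap was below $\Delta/2$ throughout, its drift was at least $\nu\underline\alpha$ per step, so $Z_n\le-\underline\alpha(M+\nu n)$. Otherwise, let $j$ be the last earlier time with $x_j\ge\Delta/2$. Then $x_{j+1}\ge\Delta/2+\alpha_j\xi_j$ and the later drift is positive, so $Z_n-Z_{j-t'}\le-\Delta/2$. In both cases, for some $1\le i\le K$,
$$
|Z_i|\ge b_i:=\min\{\underline\alpha(M+\nu i),\ \Delta/4\}.
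$$

For a square-integrable martingale starting at zero and positive nondecreasing $b_i$, the Hájek–Rényi inequality (Chow, 1960) bounds the probability of this event by $\sum_i\mathbb E(Z_i-Z_{i-1})^2/b_i^2$. Applied conditionally on $\mathcal F_{t'}$, it gives the bound
$$
\frac{16c_\xi}{\nu M}+\frac{256c_\xi K\underline\alpha^2}{\Delta^2}.
$$
The second term tends to zero because $\omega>1/2$. Choose $M$ large and sum over the pairs of $\mathcal B_\pi$. ∎

**Proof of Proposition 4.** Divide $[K,\tau_K]$ into consecutive rounds. A round attempts the moves of Lemma 5. It ends just after the first move that fails or, if none fails, at the first transition after their completion. Every round is cut off at $\tau_K$. A round therefore contains at most $C_1D+1$ transitions.

Call a round successful if it ends at $\tau_K$, or ends with a strictly better greedy policy than it started with. By Lemmas 5 and 6 and (P1), each round succeeds with conditional probability at least $p^{C_1D}/2$. Any $|\mathcal P|$ consecutive successes must reach $\tau_K$, since they would otherwise produce $|\mathcal P|+1$ distinct policies. Grouping the rounds into blocks of $|\mathcal P|$ gives
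$$
\mathbb EN_K\le(C_1D+1)\,|\mathcal P|\,\big(2p^{-C_1D}\big)^{|\mathcal P|}\le e^{C_0D}
$$
for a suitable $C_0$. ∎

#### 3.1.2 Policy improvement on average

Proposition 4 will show that the lag changes the target on a set of iterations with finite total learning rate. We need a form of policy improvement that survives such errors. Its starting point is the telescoping inequality for following the leader, familiar from fictitious play and online learning (Monderer et al., 1997; Kalai and Vempala, 2005).

**Lemma 7.** *Suppose that the frequencies are fixed. Let $\rho_k$ be $\mathcal F_k$-measurable policies such that, almost surely, for every state $s$,*

- *(a) $\sum_k\alpha_k\mathbf 1\{q_{\hat\pi_k}\ne q_{\rho_k}\}<\infty$;*
- *(b) $q_{k+1}(s,\rho_{k+1}(s))\ge q_{k+1}(s,\rho_k(s))$ for all $k$;*
- *(c) $\max_aq_k(s,a)-q_k(s,\rho_k(s))\to0$.*

*Then $q_k\to q_*$ almost surely.*

*Proof.* We argue on a path where the hypotheses and Lemma 2 hold. Put $g_k(s,a)=q_k(s,\rho_k(s))-q_k(s,a)$. By (b) and (3),
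$$
g_{k+1}(s,a)\ge g_k(s,a)+\alpha_k\mu(s)\big(v_{\rho_k}(s)-q_{\rho_k}(s,a)-g_k(s,a)\big)+e_k(s,a), \tag{5}
$$
where $\sum_ke_k(s,a)$ converges by (a) and Lemma 2.

Fix $h>0$. The *$h$-window before $n$* is the shortest interval $\{m,\dots,n-1\}$ whose learning rates sum to at least $h$. Let $\bar v_n$ be the average of $v_{\rho_k}$ over this window, with weights proportional to $\alpha_k$. The estimates vary by at most $2Bh+o(1)$ over the window. For $a=\rho_n(s)$, condition (c) therefore gives
$$
g_n(s,a)=0,\qquad g_m(s,a)\ge-o(1),\qquad g_k(s,a)\le4Bh+o(1)\quad(m\le k<n).
$$
The weighted average of $q_{\rho_k}(s,a)$ is $(T_{\rho_n}\bar v_n)(s)$. Summing (5) over the window thus yields $\bar v_n\le T_{\rho_n}\bar v_n+5Bh$ for large $n$. By (1),
$$
v_{\rho_n}\ge\bar v_n-C_2h\qquad\text{for all large }n, \tag{6}
$$
where $C_2$ does not depend on $h$.

Fix $s$, and put $\underline v(s)=\liminf_kv_{\rho_k}(s)$. Call $k$ *low* if $v_{\rho_k}(s)=\underline v(s)$. Since $\mathcal P$ is finite, infinitely many indices are low, and every other late index satisfies $v_{\rho_k}(s)\ge\underline v(s)+\delta_0$ for some fixed $\delta_0>0$.

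If $h<\delta_0/C_2$, every late $h$-window contains a low index. Indeed, if the window before $n$ contains none, then (6) shows that $n$ is not low. The window before $n+1$ then contains none either. By induction no later index is low, which is a contradiction.

Now take $h$ small. Every late $n$ has a low index $n'$ in its $h^2$-window. The $h$-averages before $n$ and $n'$ differ by $O(h)$, and (6) gives $\bar v_{n'}(s)\le\underline v(s)+C_2h$. Hence the weighted proportion of indices that are not low is $O(h)$ in every late $h$-window. As $h$ is arbitrary, their proportion in the $1$-window before $n$ tends to zero.

This holds for every state, so the weighted proportion of indices with $v_{\rho_k}\ne\underline v$ also tends to zero. In particular, some policy $\rho$ with $v_\rho=\underline v$ occurs infinitely often. Together with (a), the same fact gives $\tilde q_k\to q_\rho$, because $\tilde q_k$ discounts old targets exponentially in the accumulated learning rate. Thus $q_k\to q_\rho$. By (c), $\rho$ is greedy for $q_\rho$, and by (P2) it is optimal. ∎

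#### 3.1.3 Global convergence with lag

**Theorem 8.** *Under Assumption 1, suppose that the frequencies are fixed or that $\omega<1$. There is a constant $c>0$, depending only on the MDP, $\mu_{\min}$, $\beta$ and $\omega$, with the following property. If $d_k\le c\log k$ for all $k$ beyond a deterministic index, then $q_k\to q_*$ almost surely.*

*Proof.* Put $\kappa=1/8$ if the frequencies are fixed, and $\kappa=(1-\omega)/3$ otherwise. Take $c=\kappa/C_0$ and $D=\lceil c\log3K\rceil$. Proposition 4 gives $\mathbb EN_K=O(K^\kappa)$. By Markov's inequality, the Borel–Cantelli lemma and Lemma 2, almost surely
$$
\tau_K=2K\quad\text{and}\quad N_K\le K^{2\kappa}
$$
for all sufficiently large powers of two $K$.

Suppose that the frequencies are fixed. If $\hat\pi_k$ is not equivalent to $\pi_k$, a transition has occurred in $(k-d_k,k]$. There are at most $D(N_{K/2}+N_K)$ such indices $k$ in $(K,2K]$. Their learning rates sum to $O(K^{1/4-\omega}\log K)$, which is summable over powers of two. Lemma 7 now applies with $\rho_k=\pi_k$.

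Suppose instead that $\omega<1$. The learning rates in $(K,2K]$ have a sum of order $K^{1-\omega}$, and this interval contains at most $K^{2(1-\omega)/3}$ transitions. Hence there are arbitrarily late intervals without transitions whose total learning rate tends to infinity, even after their first $D$ steps are removed. At the end $n$ of a sufficiently late such interval,
$$
\|\tilde q_n-q_{\pi_n}\|<\Delta/4,\qquad\sup_{k\ge n}\|q_k-\tilde q_k\|<\Delta/4,
$$
and every earlier policy that can still act is equivalent to $\pi_n$. Since $\pi_n$ is greedy for $q_n$, the definition of $\Delta$ makes it greedy for $q_{\pi_n}$, hence optimal. While the acting policies are optimal, $\tilde q_k$ stays within $\Delta/4$ of $q_*$. Then $\|q_k-q_*\|<\Delta/2$, so $\pi_k$ is optimal too. By induction all later policies are optimal, and Lemma 2 gives $q_k\to q_*$. ∎

### 3.2 Lags above $C\log k$ can lead to a suboptimal limit

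#### 3.2.1 A four-state MDP

Take $\mathcal S=\{1,2,3,4\}$ with actions $0$ and $1$. Let $e_0$ be the policy that always takes action $0$. For $j=1,\dots,4$, let $e_j$ take action $1$ only in state $j$. Define the gap vectors
$$
x_k(s):=q_k(s,1)-q_k(s,0),\qquad\Gamma_\pi(s):=q_\pi(s,1)-q_\pi(s,0),
$$
and write $\Gamma_j$ for $\Gamma_{e_j}$. The signs of $x_k$ determine the greedy policy.

**Lemma 9.** *Fix real numbers $f_1,f_3,f_4$. For every sufficiently small $\varepsilon>0$, there is an MDP with $\gamma<1$ in which*
$$
\begin{aligned}
\Gamma_0&=(1,\,-1,\,-1,\,-1),\\
\Gamma_1&=(3-\varepsilon f_1/2,\ 9,\ -6-\varepsilon f_3/2,\ -\varepsilon),\\
\Gamma_2&=(2,\,-1,\ 4,\ -\varepsilon(31+f_4)/6),\\
\Gamma_3&=(-9,\,-1,\,-1,\ 3+11\varepsilon),\\
\Gamma_4&=\Gamma_0+\varepsilon(f_1,0,f_3,f_4).
\end{aligned}\tag{7}
$$
*Its returns are bounded. For every policy and initial pair, the law of the return dominates a positive multiple of Lebesgue measure on $[-1,1]$.*

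*Proof.* Start from the following undiscounted template, in which all remaining probability leads to termination.

| State | Action 0: reward; successors | Action 1: reward; successors |
|---|---|---|
| 1 | $0$; state 1 w.p. $16/17$, state 2 w.p. $1/17$ | $0$; state 3 w.p. $1$ |
| 2 | $0$; state 2 w.p. $10/11$ | $-51/11$; state 1 w.p. $10/11$ |
| 3 | $1$; state 1 w.p. $50/51$ | $-9$; none |
| 4 | $0$; state 2 w.p. $2/51$, state 3 w.p. $2/5$ | $-3/5$; state 1 w.p. $7/17$ |

Every policy terminates. Under $e_0,\dots,e_4$, the values of the first three states are respectively
$$
(0,0,1),\quad(51,0,51),\quad(-51,-51,-49),\quad(0,0,-9),\quad(0,0,1).
$$
The resulting gap vectors are those of (7) with $\varepsilon=0$, multiplied by $W=\operatorname{diag}(1,51/11,10,1)$.

To rescale and perturb these vectors, we use the algebra behind the complementarity formulation of two-action problems (see Jurdziński and Savani, 2008). In any two-action MDP, let $P_a$ be the transition matrix of action $a$, and put $X_a=I-\gamma P_a$ and $H=X_1X_0^{-1}$. The Bellman equations give $v_\pi-v_{e_0}=X_0^{-1}\operatorname{diag}(\pi)\Gamma_\pi$. Multiplying by $X_0-X_1$ yields
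$$
\Gamma_j=\Gamma_0+\Gamma_j(j)\,(I-H)_{\cdot j},\qquad j=1,\dots,4. \tag{8}
$$
If $H_{jj}\ne0$, this equation determines $\Gamma_j$ from $\Gamma_0$ and $H$.

Define $H^\varepsilon$, column by column, by inserting the vectors (7) into (8). Near $\varepsilon=0$, it is continuous in $\varepsilon$ and has nonzero diagonal. For the matrices $X_a$ of the template, (8) gives $H^0=W^{-1}X_1X_0^{-1}W$.

Let $m>0$ be the vector of maximal expected episode lengths in the template, so that $X_am\ge\mathbf 1$. For a small $\lambda>0$, put
$$
Y_a=\lambda W^{-1}X_a\Big(I-\frac{m\mathbf 1^{\top}}{2\,\mathbf 1^{\top}m}\Big)\operatorname{diag}(m).
$$
Each $Y_a$ has strictly negative off-diagonal entries, strictly positive row sums, and diagonal entries below one. Since $Y_1=H^0Y_0$, the matrix $H^\varepsilon Y_0$ has the same properties for small $\varepsilon$. Thus $I-Y_0$ and $I-H^\varepsilon Y_0$ are positive matrices with row sums below one.

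Choose $\gamma<1$ above all these row sums, and define the new MDP by
$$
\gamma P_0=I-Y_0,\qquad\gamma P_1=I-H^\varepsilon Y_0.
$$
Give action $0$ mean reward $0$, and action $1$ mean reward $\Gamma_0(s)$. Then $v_{e_0}=0$, the gap vector of $e_0$ is $\Gamma_0$, and $H=H^\varepsilon$. Equation (8) gives (7).

Finally, add independent noise, uniform on $[-2,2]$, to every reward. Each episode ends after one step with positive probability, and its return then has density $1/4$ on $[-1,1]$. ∎

#### 3.2.2 An attracting cycle of the delayed dynamics

Near $x=0$, the drift of $x_k$ is approximately proportional to $\Gamma_{\hat\pi_k}$. We rescale time so that the lag equals $25$ and consider
$$
\dot X(t)=\Gamma_{u(t)},\qquad u(t)\text{ greedy for }X(t-25). \tag{9}
$$
For small $\varepsilon$, this system has the following solution of period $100$.

| Interval | Acting policy | $X$ at the start, up to $O(\varepsilon)$ |
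|---|---|---|
| $[0,30)$ | $e_2$ | $(-73,\ 5,\ -108,\ -22)$ |
| $[30,52)$ | $e_0$ | $(-13,\ -25,\ 12,\ -22)$ |
| $[52,67)$ | $e_3$ | $(9,\ -47,\ -10,\ -44)$ |
| $[67,68)$ | $e_0$ | $(-126,\ -62,\ -25,\ 1)$ |
| $[68,78)$ | $e_1$ | $(-125,\ -63,\ -26,\ 0)$ |
| $[78,100)$ | $e_4$ on $[91\frac23,96\frac23)$, otherwise $e_0$ | $(-95,\ 27,\ -86,\ 0)$ |

To verify it, integrate (7) along the table from
$$
X(0)=\big(-73,\ 5,\ -108,\ -22+\varepsilon(5f_4-19/3)\big).
$$
The first three coordinates are exact up to time $68$, and their later $\varepsilon$-terms cancel by time $100$. The fourth satisfies $X_4(67)=1+11\varepsilon/3$, $X_4(68)=11\varepsilon/3$ and $X_4(78)=-19\varepsilon/3$. Hence $X(100)=X(0)$. Modulo $100$, the four coordinates are positive exactly on
$$
(43,53),\qquad(75,105),\qquad(27,42),\qquad(66\tfrac23,71\tfrac23),
$$
respectively. These intervals have disjoint closures, and shifting them by $25$ gives the acting policies in the table. Periodicity also shows that
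$$
0.4\,\Gamma_0+0.1\,\Gamma_1+0.3\,\Gamma_2+0.15\,\Gamma_3+0.05\,\Gamma_4=0. \tag{10}
$$

Put $x^*=X(2)$. For $x$ near $x^*$, let $X^x$ solve (9) from $X^x(2)=x$, with greedy policy $e_2$ before time $2$. Let $t_R(x)$ be the time near $102$ at which its second coordinate equals $3$, and define the return map $R(x)=X^x(t_R(x))$.

Every zero of the periodic solution is crossed with nonzero slope, and none coincides with a switch of the acting policy. Nearby solutions therefore have the same order of zeros and switches. It follows that $t_R$ and $R$ are affine near $x^*$, and $R(x^*)=x^*$.

The cycle formed by the first three states is unstable. State 4 corrects this. Its gap crosses zero with slope $-\varepsilon$, which amplifies deviations by $1/\varepsilon$, and it acts on the other gaps with strength $\varepsilon$. We tune this feedback by pole placement, as in the control of unstable periodic orbits (Romeiras et al., 1992).

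**Lemma 10.** *There are $f_1,f_3,f_4$ such that, for every sufficiently small $\varepsilon>0$, the linear part of $R$ has spectral radius below one.*

*Proof.* Moving $x$ along $\Gamma_2$ only shifts the solution in time, and does not change $R(x)$. It therefore suffices to consider perturbations $\delta=(\delta_1,0,\delta_3,\delta_4)$.

If a coordinate crosses zero with slope $\sigma$ and is perturbed by $y$, its zero moves by $\theta=-y/\sigma$. The corresponding switch, $25$ units later, moves by the same amount. This adds $\theta(\Gamma_{\rm before}-\Gamma_{\rm after})$ to the perturbation. Indexing the shifts by their nominal switching times, we obtain
$$
\theta_{30}=0,\quad\theta_{52}=-\frac{\delta_3}4,\quad\theta_{67}=\delta_3,\quad\theta_{68}=-\delta_1,\quad\theta_{78}=\frac{2\delta_1-5\delta_3}{18},\quad\theta_{100}=-\frac{10\delta_1}9 .
$$
Below, we omit terms of order $\varepsilon\|\delta\|$. At time $71\frac23$, the perturbation of the fourth coordinate is
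$$
\delta_4+4(\theta_{67}-\theta_{52})-\theta_{68}=\delta_1+5\delta_3+\delta_4=:y.
$$
The slope there is $-\varepsilon$, whereas the slope at time $66\frac23$ is close to $3$. The two switches involving $e_4$ thus add $y\,(f_1,0,f_3,f_4)$. Apart from this term, the perturbation after time $100$ is
$$
\begin{aligned}
&\delta+(\theta_{67}-\theta_{52})(-10,0,0,4)+(\theta_{78}-\theta_{68})(2,10,-5,1)-\theta_{100}(1,0,5,1)\\
&\qquad=\tfrac1{18}\big(78\delta_1-235\delta_3,\ \ 200\delta_1-50\delta_3,\ \ 43\delta_3,\ \ 40\delta_1+85\delta_3+18\delta_4\big).
\end{aligned}
$$
Adjusting the return time adds the second coordinate times $(2,-1,4,0)$. In the coordinates $(\delta_1,\delta_3,\delta_4)$, the linear part of $R$ is therefore $L+fz^{\top}+O(\varepsilon)$, where
$$
L=\frac1{18}\begin{pmatrix}478&-335&0\\800&-157&0\\40&85&18\end{pmatrix},\qquad f=\begin{pmatrix}f_1\\f_3\\f_4\end{pmatrix},\qquad z=\begin{pmatrix}1\\5\\1\end{pmatrix}.
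$$

The rows $z^\top$, $z^\top(L-I)$ and $z^\top(L-I)^2$ are nonzero multiples of
$$
(1,5,1),\qquad(4,-1,0),\qquad(1040,-1165,0).
$$
These are linearly independent, and hence so are $z^\top,z^\top L,z^\top L^2$. Under this condition, the pole-placement theorem (Wonham, 1967) provides, for every real monic cubic, a vector $f$ for which $L+fz^\top$ has that characteristic polynomial. Choose $f$ so that the matrix is nilpotent. Continuity of the spectral radius completes the proof. ∎

Fix such an $f$ and $\varepsilon$, and hence the MDP. In a suitable norm $R$ is a contraction. Let $U$ be a small closed ball about $x^*$ in that norm, so that $R(U)$ lies in the interior of $U$ and $|t_R-102|<1/2$ on $U$. The next lemma, proved in the Appendix, shows that the cycle withstands errors in both the increments and the lag.

**Lemma 11.** *There is an $\eta\in(0,1/2]$ with the following property. Let $y:[2,103]\to\mathbb R^4$ and a policy-valued function $u$ be piecewise constant, with $y(2)\in U$. Suppose that, for every $t$,*
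$$
\Big\|y(t)-y(2)-\int_2^t\Gamma_{u(r)}\,dr\Big\|\le\eta,
$$
*and that $u(t)$ is greedy for $y(t')$ for some $t'$ with $|t-t'-25|\le\eta$. If $t'<2$, this means $u(t)=e_2$. Then, with $t_R=t_R(y(2))$:*

1. *the $\eta$-neighbourhood of $y(t_R)$ lies in $U$;*
2. *$e_2$ is the only greedy policy on $[t_R-26,t_R]$;*
3. *on $[2,t_R]$, we have $\|y\|\le200$ and only $e_0,\dots,e_4$ can be greedy.*

#### 3.2.3 Convergence to a suboptimal point

Define
$$
\bar q:=0.4\,q_{e_0}+0.1\,q_{e_1}+0.3\,q_{e_2}+0.15\,q_{e_3}+0.05\,q_{e_4}.
$$
By (10), both actions are tied in every state under $\bar q$. None of $e_0,\dots,e_4$ is optimal, because $\Gamma_0(1)>0$, $\Gamma_1(2)>0$ and $\Gamma_j(j)<0$ for $j=2,3,4$. Since they are all greedy for $\bar q$, we have $\bar q\ne q_*$.

**Theorem 12.** *Consider this MDP with uniform starts over its eight state-action pairs and learning rates as in Assumption 1. There are constants $C,\zeta,d_0>0$ such that the following hold.*

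*(a) Let $(\ell_k)$ be a deterministic sequence with $\alpha_k\ell_k\to0$ and $\ell_{k+1}-\ell_k\to0$. Suppose that, beyond a deterministic index,*
$$
\ell_k\ge C\log k\qquad\text{and}\qquad|d_k/\ell_k-1|\le\zeta.
$$
*Then, from every initial estimate, there is a positive probability that $q_k\to\bar q$ and that $\pi_k$ is suboptimal for all large $k$.*

*(b) Let the lag be a constant $d\ge d_0$. Start the mean-field recursion at a sufficiently large index $K$, with $\pi_j:=\pi_K$ for $j<K$. Then it converges to $\bar q$ from a nonempty open set of estimates $q_K$.*

Part (a) covers $d_k=\lceil C\log k\rceil$, and $d_k=\lceil k^b\rceil$ for every $0<b<\omega$.

*Proof.* Call an index $k$ *good* if
$$
\frac{200\,x_k}{\alpha_k\ell_k}\in U\qquad\text{and}\qquad\pi_j=e_2\ \text{ for }\ k-1.02\,\ell_k\le j\le k.
$$
Returns are bounded by $\bar G=3/(1-\gamma)$. Once $\|q_K\|\le\bar G$, this bound persists, and for $j\ge K$,
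$$
x_{j+1}=x_j+\frac{\alpha_j}8(\Gamma_{\hat\pi_j}-x_j)+\alpha_j\xi_j, \tag{11}
$$
where the $\xi_j$ are martingale differences bounded by a constant of the MDP.

**One cycle.** Let $\mathcal E_k$ be the event
$$
\max_{n\le5\ell_k}\Big\|\sum_{j=k}^{k+n-1}\alpha_j\xi_j\Big\|\le\frac{\eta\,\alpha_k\ell_k}{400}.
$$
Suppose that $k$ is good and that $\mathcal E_k$ occurs. For $t\in[2,103]$, put
$$
j(t)=k+\Big\lfloor\frac{(t-2)\ell_k}{25}\Big\rfloor,\qquad y(t)=\frac{200\,x_{j(t)}}{\alpha_k\ell_k},\qquad u(t)=\hat\pi_{j(t)}.
$$
Uniformly over $k\le j\le k+5\ell_k$, we have $\alpha_j/\alpha_k\to1$, $\ell_j/\ell_k\to1$ and $\|x_j\|=O(\alpha_k\ell_k)\to0$. By (11), the integral error in Lemma 11 is at most $\eta/2+O(1/\ell_k)+o(1)$. With $\zeta=\eta/50$, the same bound holds for the error in the lag.

Lemma 11 therefore applies when $k$ and $\ell_k$ are large. Its first two conclusions show that $k'=j(t_R)$ is good, since the scales at $k$ and $k'$ have a ratio tending to one. Between $k$ and $k'$, only $e_0,\dots,e_4$ are greedy, and $\|x_j\|\le\alpha_k\ell_k$.

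**All cycles.** The maximal Azuma–Hoeffding inequality gives
$$
\mathbb P(\mathcal E_k\text{ fails}\mid\mathcal F_k)\le8e^{-c_1\ell_k} \tag{12}
$$
for some $c_1>0$ and all large $k$. Take $C=2/c_1$, so that this is at most $8k^{-2}$. Suppose that a large index $K$ is good and that $\|q_K\|\le\bar G$. With conditional probability at least $1-\sum_{k\ge K}8k^{-2}>0$, all the events $\mathcal E_k$ with $k\ge K$ occur. The cycle then repeats forever, so only $e_0,\dots,e_4$ are used and $x_k\to0$.

**The limit.** The vectors $\Gamma_0,\dots,\Gamma_4$ are affinely independent. Otherwise, by (10), a nonzero linear functional would vanish on all of them. It would then be preserved by $R$, which is impossible because the iterates of $R$ contract all of $U$ to $x^*$.

Consequently, $\bar q$ is the only point of $\operatorname{conv}\{q_{e_0},\dots,q_{e_4}\}$ with zero gap vector. By Lemma 2, $q_k$ approaches this convex hull. Since $x_k\to0$, it converges to $\bar q$.

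**Entering the cycle.** We prescribe a finite sequence of initial pairs and of returns in $[-1/2,1/2]$. Because $\sum_k\alpha_k=\infty$, such returns can bring the entries of any initial estimate exactly to zero, one after another, by some time $K_1$. For large $K$, four further returns can set
$$
q(s,0)=0,\qquad q(s,1)=\alpha_K\ell_K\,x^*(s)/200.
$$
Returns equal to the current entry then hold this estimate fixed until time $K$. Since $K-1.02\,\ell_K>K_1+4$ for large $K$, the index $K$ is good and $\|q_K\|<\bar G$. Both properties survive small changes to the finitely many returns. By Lemma 9, they hold with positive probability, whichever policies act. This proves (a).

For (b), take $\ell_k=d$ and $\xi_j=0$. The one-cycle argument applies for $d\ge d_0$ and large $k$, and every $\mathcal E_k$ holds. Any $q_K$ for which $200x_K/(\alpha_Kd)$ lies in the interior of $U$ makes $K$ good. The limit is identified as before. ∎

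## 4 Discussion

Theorems 8 and 12 locate the critical lag at the order $\log k$. This section shows how much longer lags can be made safe, explains the role of noise, and lists what remains open.

### 4.1 Synchronised batches tolerate long lags

Suppose that episodes are simulated in batches, and that each batch uses the greedy policy computed after all earlier returns have been processed. The lag then grows during a batch and resets to zero at the next one.

**Proposition 13.** *Under Assumption 1 with fixed frequencies, suppose that $d_{k+1}\in\{0,d_k+1\}$ for all $k$ and that $\alpha_kd_k\to0$ almost surely. Then $q_k\to q_*$ almost surely.*

*Proof.* Apply Lemma 7 with $\rho_k=\hat\pi_k$. Condition (a) is immediate. Condition (b) holds because $\rho_{k+1}$ either equals $\rho_k$ or is greedy for $q_{k+1}$. Finally, $d_k=o(k)$, so the learning rates between $k-d_k$ and $k$ sum to $O(\alpha_kd_k)\to0$. Lemma 2 then gives $q_k-q_{k-d_k}\to0$, which implies (c). ∎

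For example, with $\alpha_k=1/k$, batches of length $k^{0.9}$ are safe in every MDP, whereas a steady lag of $C\log k$ is not. The harm comes from putting a policy into use after it has ceased to be greedy. Continuing to use a policy that was greedy when it was adopted is harmless on this scale.

### 4.2 Convexified equilibria and the role of noise

The point $\bar q$ satisfies
$$
0\in\operatorname{conv}\{q_\pi-\bar q:\pi\text{ is greedy for }\bar q\}.
$$
It is thus one of the suboptimal equilibria anticipated by Oliviers and Vinnicombe (2026a). Their theorem shows that the undelayed algorithm avoids it. Theorem 12 shows that it can become a limit under lags that are invisible on the time scale of the differential inclusion. The inclusion is the same on both sides of the threshold, so it cannot decide convergence.

For a large constant lag, the mean-field recursion can converge to $\bar q$, whereas the sampled algorithm converges to $q_*$ almost surely. Escape is nevertheless slow. By (12), starting from a late good index, the probability of leaving the cycle within $n$ iterations is at most $8ne^{-c_1d}$. The logarithmic threshold is the scale at which this exponential cost matches the number of opportunities to escape.

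### 4.3 Remaining conditions

The results determine the order of the threshold, but the constants $c$ and $C$ obtained here are far apart. The counterexample is a designed worst case, and the proof gives no useful lower bound on the probability of entering its cycle. Theorem 8 does not cover history-dependent frequencies together with $\omega=1$. Theorem 12 concerns lags concentrated around a slowly varying value. Long and widely dispersed lags, such as those of a replay buffer, remain open, as do lags of order $1/\alpha_k$ or more.

## 5 Conclusion

With action-uniform starts and fixed state frequencies, MC-O-PI converges in every finite MDP under all lags of order $o(\log k)$. A lag of order $\log k$ can already make it converge to the wrong values, even with fully uniform starts. Below the threshold, sampling noise repeatedly clears the stale policies. Above it, the delayed dynamics can sustain a shrinking cycle that the noise never breaks. Synchronising policy updates with the end of each batch removes this failure for all lags of order $o(1/\alpha_k)$.

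## Appendix

**Proof of Lemma 2.** We use an elementary fact. Suppose that $z_{k+1}=(1-b_k)z_k+e_k$, where $b_k\in[0,1]$, $\sum b_k=\infty$ and $\sum e_k$ converges. Then $z_k\to0$. Indeed, with $r_k=\sum_{j\ge k}e_j\to0$,
$$
z_{k+1}+r_{k+1}=(1-b_k)(z_k+r_k)+b_kr_k.
$$

Fix $(s,a)$ and let $I_k$ indicate that this pair is drawn. The martingales $\sum\alpha_k(I_k-\mu_k(s))$ and $\sum\alpha_kI_k(G_k-q_{\hat\pi_k}(s,a))$ are bounded in $L^2$, so they converge. In particular, $\sum\alpha_kI_k=\infty$. By (2) and the fact above, $q_k(s,a)$ differs by $o(1)$ from a convex combination of $q_1(s,a)$ and the targets. Thus $q_k$ is almost surely bounded.

The conditional variances of $\alpha_kw_k(s,b_k)$ are then almost surely summable, so their series converges. Applying the fact to $q_k-\tilde q_k$ shows that this difference tends to zero. Finally, $\|\tilde q_k\|\le B-1$. ∎

**Proof of Lemma 11.** Let $X=X^{y(2)}$. Its coordinates have eight zeros in total on $[2,103]$, each crossed with nonzero slope. There is therefore a constant $C_3$, uniform over $y(2)\in U$, such that $C_3|X_s(t)|$ is at least the distance from $t$ to the nearest zero of $X_s$.

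Suppose that $\|y-X\|\le\eta'$ on $[2,t_1]$. For $t\le t_1+24$, the delayed time $t'$ is at most $t_1$. Hence $u(t)$ equals the acting policy of $X$, unless $t-25$ is within $C_3\eta'+\eta$ of a zero. The exceptional times have total length at most $16(C_3\eta'+\eta)$. On $[2,\min\{t_1+24,103\}]$, it follows that
$$
\|y-X\|\le\eta+32(C_3\eta'+\eta)\max_\pi\|\Gamma_\pi\|.
$$
Starting from $t_1=2$ and $\eta'=0$, five applications give $\|y-X\|=O(\eta)$ on $[2,103]$, uniformly over $U$.

Each conclusion holds for $X$ with a uniform margin. The set $R(U)$ is a compact subset of the interior of $U$. On $[t_R-26,t_R]$, the second coordinate of $X$ is strictly positive and the others are strictly negative. At every time, $\|X\|<150$ and at least three coordinates are strictly negative. For small $\eta$, the conclusions therefore hold for $y$. ∎

## References

D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

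V. S. Borkar. Asynchronous stochastic approximations. *SIAM Journal on Control and Optimization*, 36(3), 1998.

Y. Chen. On the convergence of optimistic policy iteration for stochastic shortest path problem. arXiv:1808.08763, 2018.

Y. Chen. Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration. arXiv:2606.15978, 2026.

Y. S. Chow. A martingale inequality and the law of large numbers. *Proceedings of the American Mathematical Society*, 11, 1960.

L. Espeholt et al. IMPALA: Scalable distributed deep-RL with importance weighted actor-learner architectures. *ICML*, 2018.

M. Jurdziński and R. Savani. A simple P-matrix linear complementarity problem for discounted games. *Computability in Europe*, 2008.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3), 2005.

J. Liu. On the convergence of reinforcement learning with Monte Carlo Exploring Starts. *Automatica*, 129, 2021.

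D. Monderer, D. Samet and A. Sela. Belief affirming in learning processes. *Journal of Economic Theory*, 73(2), 1997.

O. Oliviers and G. Vinnicombe. Convergence of Monte Carlo optimistic policy iteration: Beyond uniform state-action updates. arXiv:2606.10580, 2026a.

O. Oliviers and G. Vinnicombe. Exploring starts are not enough: Counterexamples and a fix for Monte Carlo Exploring Starts. arXiv:2606.15247, 2026b.

F. J. Romeiras, C. Grebogi, E. Ott and W. P. Dayawansa. Controlling chaotic dynamical systems. *Physica D*, 58, 1992.

J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16, 1994.

J. N. Tsitsiklis. On the convergence of optimistic policy iteration. *Journal of Machine Learning Research*, 3, 2002.

R. J. Williams and L. C. Baird. Analysis of some incremental variants of policy iteration: First steps toward understanding actor-critic learning systems. Technical Report NU-CCS-93-11, Northeastern University, 1993.

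W. M. Wonham. On pole assignment in multi-input controllable linear systems. *IEEE Transactions on Automatic Control*, 12(6), 1967.
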